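# A Short Uniqueness Proof for the Blind Block Term Decomposition of High Order Tensors with Full Column Rank Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The block term decomposition (BTD) expresses a tensor as a sum of terms of small multilinear rank. In its blind version (BBTD), the number and sizes of the terms are not given, and a decomposition with the most terms is sought. Cai and Li (2021) showed that the BBTD of a real tensor of order at least three is unique under a "low rank" assumption, which forces the factor matrices to have full column rank. The shortest earlier proofs known to us construct a commutative algebra and study its idempotents. This paper makes two contributions, both under the same assumptions. 1) We prove uniqueness by looking only at which fibers of the tensor are zero. The argument uses no auxiliary algebra, no eigenvalues and no induction. 2) We give self-contained proofs of the two accompanying theorems, on the existence of a BTD and on the number of terms in the BBTD.

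## 1 Introduction

Tensor decompositions are used to separate multi-way data into components (Kolda and Bader 2009). The components can be interpreted only if the data determine them. This usually fails for matrices, while for tensors of order at least three it often holds (Kruskal 1977).

The BTD (De Lathauwer 2008) allows components of rank greater than one. It arises, for instance, in multidimensional independent component analysis (Cardoso 1998). There, mutually independent groups of sources have a block diagonal cumulant tensor, which is observed only after a full column rank mixing matrix has acted on each mode. When the groups are unknown, it is natural to ask for as many blocks as possible. This is the BBTD problem of Cai and Li (2021). Their main result is that, for order at least three and under Assumption **A** below, the problem has only one solution.

**Related Work.** In algebraic language, the result says that a tensor is a direct sum of indecomposable tensors in only one way, and it has been proved in several settings. Harrison (1975, Proposition 2.3) treated symmetric forms; we know that work through the account in Huang et al. (2021). Belitskii and Sergeichuk (2006, Theorem 9) treated multilinear forms on a single space, by normalizing a transition matrix, comparing ranks of slices, and inducting on the order.

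The shortest proofs we know use the *center*, or *centroid*, of the tensor (Harrison 1975; Myasnikov 1990; Wilson 2012). Huang et al. (2021, Theorem 1.2) give a compact version for multilinear forms. Canino, Flavi, and Jelisiejew (2025, Theorem 1.7) cover tensors of arbitrary format over an algebraically closed field. The linear space on which Cai and Li base their analysis is this centroid.

Also close to our work is Domanov and De Lathauwer (2019). They start from the observation that a sum of terms of a tensor has its slices in the span of the slices of that tensor. We use a weak form of this observation, namely that terms inherit zero fibers.

**Our Contribution.** The theorems below are those of Cai and Li. What we contribute is the following proof of uniqueness. Take a solution to the BBTD problem and any second decomposition, and choose coordinates in which the second one is block diagonal.

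1. Each position outside the diagonal blocks lies on a zero fiber of the tensor.
2. Each term of the solution vanishes on that fiber, so the term is itself block diagonal.
3. A term with two nonzero blocks could be split further, so each term lies in a single block.

Section 3.2 writes this out in full. We do not treat the algorithm of Cai and Li or their bound for approximate decompositions.

**Organization.** Section 2 sets up the problem. Section 3 states and proves the theorems. Section 4 records two variants, and Section 5 concludes.

**Notation.** Tensors are real and have order $N\ge3$ unless stated otherwise. A *mode-$n$ fiber* of $\mathcal X$ is the vector obtained by fixing every index except the $n$th, and $V_n(\mathcal X)$ is the span of these fibers. The product $\mathcal X\times_n\mathbf A$ multiplies each mode-$n$ fiber by $\mathbf A$. For a real square matrix $\mathbf Z$, we write $\lambda_d(\mathbf Z)$ for the set of its distinct eigenvalues with nonnegative imaginary part.

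## 2 Preliminary

**BTD.** Let $\tau=(M_r^{(n)})$, $1\le r\le R$, $1\le n\le N$, be an array of positive integers. It cuts the indices of mode $n$ into consecutive groups of sizes $M_1^{(n)},\dots,M_R^{(n)}$, labeled $1,\dots,R$. A position is *off-diagonal* if its indices do not all have the same label. A tensor is *$\tau$-block diagonal* if it vanishes at all such positions. A $\tau$-BTD of $\mathcal T\in\mathbb R^{I_1\times\cdots\times I_N}$ is a representation

$$
\mathcal T=\mathcal S\times_1\mathbf A^{(1)}\cdots\times_N\mathbf A^{(N)}=\sum_{r=1}^R\mathcal T_r,\qquad 
\mathcal T_r=\mathcal S_r\times_1\mathbf A_r^{(1)}\cdots\times_N\mathbf A_r^{(N)},\tag{1}
$$

where $\mathcal S=\operatorname{diag}(\mathcal S_1,\dots,\mathcal S_R)$ is $\tau$-block diagonal, $\mathbf A^{(n)}=[\mathbf A_1^{(n)},\dots,\mathbf A_R^{(n)}]$, and $\mathbf A_r^{(n)}\in\mathbb R^{I_n\times M_r^{(n)}}$. The $\mathcal T_r$ are its *terms*.

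**Uniqueness.** We may reorder the terms. We may also replace $\mathbf A_r^{(n)}$ by $\mathbf A_r^{(n)}\mathbf D_r^{(n)}$ with $\mathbf D_r^{(n)}$ nonsingular, and compensate in $\mathcal S_r$. Uniqueness always means uniqueness up to these changes.

**BBTD.** Given $\mathcal T$ and positive integers $J_1,\dots,J_N$, maximize $R$ over all BTDs with $\sum_rM_r^{(n)}=J_n$ for every $n$. The "low rank" assumption of Cai and Li is

**A** $\quad J_n\le\dim V_n(\mathcal T)$ for every $n$.

**Proposition 1.** *Suppose that **A** holds and that (1) satisfies $\sum_rM_r^{(n)}=J_n$ for all $n$. Then the columns of $\mathbf A^{(n)}$ are a basis of $V_n(\mathcal T)$, and those of $\mathbf A_r^{(n)}$ are a basis of $V_n(\mathcal T_r)$.*

*Proof.* We have $V_n(\mathcal T)\subseteq\sum_rV_n(\mathcal T_r)$ and $V_n(\mathcal T_r)\subseteq\operatorname{range}\mathbf A_r^{(n)}$. Hence

$$
J_n\le\dim V_n(\mathcal T)\le\dim\sum_rV_n(\mathcal T_r)\le\sum_r\dim V_n(\mathcal T_r)\le\sum_rM_r^{(n)}=J_n,
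$$

and equality holds throughout. ∎

We may therefore replace $\mathbb R^{I_n}$ by $V_n(\mathcal T)$. As in Cai and Li, we assume from now on that $\mathcal T$ has *full multilinear rank*, meaning $V_n(\mathcal T)=\mathbb R^{I_n}$ for all $n$, and that every BTD satisfies $\sum_rM_r^{(n)}=I_n$. By Proposition 1, each $\mathbf A^{(n)}$ is then nonsingular and each $\mathcal S_r$ has full multilinear rank. A solution to the BBTD problem exists, since $R=1$ is possible and $R\le I_1$.

**Definition 1.** *A **splitting** of $\mathcal T$ is a sum $\mathcal T=\mathcal T_1+\cdots+\mathcal T_R$ of nonzero tensors such that, for each $n$, the sum $V_n(\mathcal T_1)+\cdots+V_n(\mathcal T_R)$ is direct.*

By Proposition 1, the terms of a BTD form a splitting. Conversely, a splitting becomes a BTD when we choose a basis $\mathbf A_r^{(n)}$ of each $V_n(\mathcal T_r)$ and let $\mathcal S_r$ hold the coordinates of $\mathcal T_r$. Different choices of bases differ exactly by the matrices $\mathbf D_r^{(n)}$. Uniqueness of the BBTD thus means that a splitting with the most terms is unique up to order.

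## 3 Exact BBTD

### 3.1 Existence and Uniqueness

We keep the numbering of Cai and Li. The first two theorems concern the linear space

$$
\mathscr N(\mathcal T)=\{z=(\mathbf Z^{(1)},\dots,\mathbf Z^{(N)})\mid \mathcal T\times_1\mathbf Z^{(1)}=\cdots=\mathcal T\times_N\mathbf Z^{(N)}\}.
$$

For $n>1$, our $\mathbf Z^{(n)}$ is the transpose of theirs.

**Theorem 1.** *Let $\mathcal T$ have full multilinear rank, and let $\mathbf A^{(1)},\dots,\mathbf A^{(N)}$ be nonsingular. Then $\mathcal T$ has a $\tau$-BTD with these factor matrices if and only if some $z\in\mathscr N(\mathcal T)$ satisfies*

$$
\mathbf Z^{(n)}=\mathbf A^{(n)}\operatorname{diag}(\mathbf\Gamma_1^{(n)},\dots,\mathbf\Gamma_R^{(n)})(\mathbf A^{(n)})^{-1},\qquad 1\le n\le N,\tag{2}
$$

*where $\mathbf\Gamma_r^{(n)}$ has order $M_r^{(n)}$, and the sets $\lambda_d(\mathbf\Gamma_r^{(n)})$ do not depend on $n$ and are disjoint for different $r$.*

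**Proposition 2.** *If $\mathcal T$ has full multilinear rank and $z\in\mathscr N(\mathcal T)$, then $\lambda_d(\mathbf Z^{(n)})$ does not depend on $n$.*

Denote the cardinality of this set by $k(z)$.

**Theorem 2.** *Let $N\ge3$ and let $\mathcal T$ have full multilinear rank. A BTD with $R$ terms solves the BBTD problem if and only if $R=\max_{z\in\mathscr N(\mathcal T)}k(z)$. The maximum is attained at every $z$ outside finitely many hyperplanes of $\mathscr N(\mathcal T)$, hence at almost every $z$.*

**Proposition 3.** *If $\mathcal T$ has full multilinear rank and (1) solves the BBTD problem, then $k(z)=1$ for all $r$ and all $z\in\mathscr N(\mathcal S_r)$.*

The main theorem is the following.

**Theorem 3.** *Let $N\ge3$ and let $\mathcal T$ have full multilinear rank. Then the BBTD problem has a unique solution. Moreover, every splitting of $\mathcal T$ is obtained by grouping the terms of this solution.*

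**Remark 1.** Cai and Li leave the condition $N\ge3$ implicit in the words "high order". It is necessary: the $2\times2$ identity matrix has the splitting $\mathbf u\mathbf u^T+\mathbf v\mathbf v^T$ for every orthonormal basis $\mathbf u,\mathbf v$.

### 3.2 Proving Uniqueness

This subsection uses none of the other results stated in Section 3.1.

**Lemma 1.** *Let $N\ge3$ and let $\mathcal T$ be $\tau$-block diagonal. If $\mathcal X$ vanishes on every zero fiber of $\mathcal T$, then $\mathcal X$ is $\tau$-block diagonal.*

*Proof.* An off-diagonal position has two indices with different labels. Let a third index vary. The resulting fiber contains only off-diagonal positions, so it is a zero fiber of $\mathcal T$, and $\mathcal X$ vanishes on it. ∎

*Proof of Theorem 3.* Let $\mathcal T=\mathcal X_1+\cdots+\mathcal X_Q$ be a splitting with the most terms, and let (1) be any BTD. Take the columns of the $\mathbf A^{(n)}$ as bases; a change of bases preserves splittings. Now $\mathcal T$ is block diagonal, and $\mathcal T_r$ is its $r$th diagonal block, padded with zeros.

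A fiber of $\mathcal T$ is the sum of the corresponding fibers of the $\mathcal X_q$, and these lie in independent subspaces. If it is zero, they are all zero. By Lemma 1, each $\mathcal X_q$ is block diagonal.

The nonzero diagonal blocks of $\mathcal X_q$, padded with zeros, have their mode-$n$ fibers in $V_n(\mathcal X_q)$ and on disjoint sets of coordinates. Replacing $\mathcal X_q$ by these blocks therefore gives another splitting of $\mathcal T$. Since $Q$ is maximal, $\mathcal X_q$ has just one nonzero block.

Hence $\mathcal T_r$ is the sum of those $\mathcal X_q$ that lie in block $r$. No such sum is empty, so if $R=Q$, each has exactly one term. ∎

**Remark 2.** The centroid proof, as in Huang et al. (2021), has four steps:

- (i) $\mathscr N(\mathcal T)$ is closed under multiplication.
- (ii) This multiplication is commutative.
- (iii) Splittings correspond to complete systems of orthogonal idempotents.
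- (iv) A commutative algebra has at most one such system consisting of primitive idempotents.

Our last two paragraphs are the usual refinement argument and correspond to (iv). Steps (i)–(iii), with their operator identities and the translation to and from idempotents, are replaced by Lemma 1 and the remark that terms inherit zero fibers. Both proofs depend on having a third mode. The centroid proof uses it to move one operator past another, while here it supplies the direction of a zero fiber.

### 3.3 Proving the Spectral Criteria

The arguments for Proposition 2 and Theorem 1 are standard; compare Belitskii and Sergeichuk (2006, Lemma 6) and Domanov and De Lathauwer (2019, Theorem 4.1). We include them for completeness.

We need two facts. First, if $\mathcal T=\mathcal S\times_1\mathbf A^{(1)}\cdots\times_N\mathbf A^{(N)}$ with nonsingular factors, then substitution shows that $\mathbf Z^{(n)}\mapsto(\mathbf A^{(n)})^{-1}\mathbf Z^{(n)}\mathbf A^{(n)}$ maps $\mathscr N(\mathcal T)$ bijectively onto $\mathscr N(\mathcal S)$. Second, for $z\in\mathscr N(\mathcal T)$ and every real polynomial $p$,

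$$
\mathcal T\times_mp(\mathbf Z^{(m)})=\mathcal T\times_np(\mathbf Z^{(n)}).\tag{3}
$$

Indeed, the maps $L_n:\mathcal X\mapsto\mathcal X\times_n\mathbf Z^{(n)}$ commute and agree on $\mathcal T$. So $L_m^j\mathcal T=L_n^j\mathcal T$ implies $L_m^{j+1}\mathcal T=L_n^jL_m\mathcal T=L_n^{j+1}\mathcal T$.

*Proof of Proposition 2.* By full multilinear rank, $\mathcal T\times_n\mathbf Y=0$ only if $\mathbf Y=0$. By (3), all the $\mathbf Z^{(n)}$ have the same minimal polynomial. ∎

*Proof of Theorem 1.* By the first fact, we may take every $\mathbf A^{(n)}$ to be the identity. If $\mathcal T$ is $\tau$-block diagonal, choose $\mathbf\Gamma_r^{(n)}=r\mathbf I$. Then $\mathcal T\times_n\mathbf Z^{(n)}=\sum_r r\,\mathcal T_r$ for every $n$.

Conversely, assume (2). Let $\mathcal B$ be a block of $\mathcal T$ with label $r$ in mode $m$ and label $r'\ne r$ in mode $n$. Let $p$ be the characteristic polynomial of $\mathbf\Gamma_r^{(m)}$. By (3),

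$$
0=\mathcal B\times_mp(\mathbf\Gamma_r^{(m)})=\mathcal B\times_np(\mathbf\Gamma_{r'}^{(n)}).
$$

No eigenvalue of $\mathbf\Gamma_{r'}^{(n)}$ is a root of $p$, so $p(\mathbf\Gamma_{r'}^{(n)})$ is nonsingular and $\mathcal B=0$. ∎

Recall the primary decomposition theorem (Hoffman and Kunze 1971, Section 6.8): a real square matrix $\mathbf Z$ is similar over $\mathbb R$ to a block diagonal matrix with one block for each $c\in\lambda_d(\mathbf Z)$, whose set of eigenvalues is $\{c,\bar c\}$. Together with Proposition 2 and Theorem 1, it shows that

$$
\text{every } z\in\mathscr N(\mathcal T)\text{ yields a BTD of }\mathcal T\text{ with }k(z)\text{ terms.}\tag{4}
$$

*Proof of Proposition 3.* If $k(z)\ge2$, apply (4) to $\mathcal S_r$ and substitute the result in (1). This gives a BTD of $\mathcal T$ with more terms, a contradiction. ∎

*Proof of Theorem 2.* Take a solution with $Q$ terms, and choose bases so that $\mathcal T=\operatorname{diag}(\mathcal S_1,\dots,\mathcal S_Q)$. By (4), $k(z)\le Q$ for all $z$. Equality holds for the element $z_0$ with diagonal blocks $\mathbf\Gamma_r^{(n)}=r\mathbf I$. This proves the first assertion.

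Now let $z\in\mathscr N(\mathcal T)$. The tensor $\mathcal X=\mathcal T\times_n\mathbf Z^{(n)}$ is the same for all $n$, so it vanishes on every zero fiber of $\mathcal T$. By Lemma 1, it is block diagonal.

Partition $\mathbf Z^{(n)}=[\mathbf Z^{(n)}_{r'r}]$ according to the labels. The block of $\mathcal X$ with label $r'$ in mode $n$ and label $r$ in all other modes is $\mathcal S_r\times_n\mathbf Z_{r'r}^{(n)}$. Since $\mathcal S_r$ has full multilinear rank, $\mathbf Z^{(n)}_{r'r}=0$ for $r'\neq r$. The diagonal blocks of $\mathcal X$ show that $(\mathbf Z_{rr}^{(1)},\dots,\mathbf Z_{rr}^{(N)})\in\mathscr N(\mathcal S_r)$.

By Proposition 3, all eigenvalues of $\mathbf Z_{rr}^{(1)}$ have the same real part, namely

$$
\ell_r(z)=\operatorname{tr}\mathbf Z_{rr}^{(1)}/M_r^{(1)}.
$$

Each $\ell_r$ is linear in $z$, and $\ell_r(z_0)=r$. Thus, for $r\ne r'$, the equation $\ell_r=\ell_{r'}$ defines a hyperplane of $\mathscr N(\mathcal T)$. Outside these $\binom Q2$ hyperplanes, the eigenvalues of $\mathbf Z^{(1)}$ have $Q$ distinct real parts, so $k(z)=Q$. ∎

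## 4 Variants of BBTD

**Other Fields.** Sections 2 and 3.2 use no special property of the real numbers. Theorem 3 therefore holds over every field, with the same proof.

**Partial Modes BBTD.** Suppose that only some selected modes are decomposed, and that $V_n(\mathcal T)=\mathbb R^{I_n}$ in those modes. Assign labels, and impose the direct sum condition of Definition 1, only in the selected modes. If at least three modes are selected, all three indices in the proof of Lemma 1 can be chosen among them. The proof of Theorem 3 then applies unchanged, so the splitting with the most terms is again unique. Remark 1 shows that two selected modes are not enough in general.

## 5 Concluding Remarks

We have given a short proof that the BBTD of a tensor of order at least three is unique under Assumption **A**. In such a tensor, the zero fibers of a block diagonal form cover every off-diagonal position, and every term of a splitting inherits them. The same observation shows that the elements of $\mathscr N(\mathcal T)$ are block diagonal, which leads to the generic formula for the number of terms. The argument relies on the direct sum condition, and it makes no claim about BTDs whose factor matrices have dependent columns.
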